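# Matching every weighted conjugate-gradient-type method in a single run: sharp storage bounds for strictly convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oviedo, Andreani and Raydan introduced a family of short recurrences, each of which minimizes over a Krylov subspace a weighted sum of a strictly convex quadratic and its squared gradient norm. The weight must be fixed before the run. We determine, in exact arithmetic, the cost of removing this requirement. Let $\kappa$ be the ratio of known bounds on the spectrum. Changing the weight inside the original recurrence is unsafe, since relative changes of order $\kappa^{-1/2}$ can make it cycle forever. We construct instead a method that updates $(1+o(1))\ln^2\kappa/(4\pi^2)$ members of the family with one matrix-vector product per iteration. At every iteration $k$, and for every weight, an explicit combination of them is at least as good as the optimal iterate $k-1$ for that weight. This storage, including its leading constant, is worst-case optimal among methods that answer with a linear combination of stored Krylov vectors. We also prove that $O(\ln^2\kappa)$ members generate an affine space that matches the whole Krylov space of the previous iteration simultaneously in distance to the solution, function value, gradient norm and every Moreau envelope.

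**Keywords** Conjugate gradient methods · Strictly convex quadratics · Short recurrences · Storage lower bounds · Rational approximation

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-x^\top b, \tag{1}$$

where $A$ is symmetric with spectrum in $[m,L]$ and $m>0$. Let $\kappa=L/m$, $x^*=A^{-1}b$ and $E(x)=f(x)-f(x^*)$. A method that starts at $x_0$ and moves along combinations of past gradients has its $k$-th iterate in

$$V_k=x_0+\mathcal K_k(A,g_0),\qquad \mathcal K_k(A,g_0)=\operatorname{span}\{g_0,\dots,A^{k-1}g_0\},\qquad g_0=\nabla f(x_0).$$

The conjugate gradient (CG) method [11] minimizes $E$ on $V_k$. The delayed weighted gradient method (DWGM) [18] minimizes $\|\nabla f\|$ on the same space [1]. Oviedo, Andreani and Raydan [17] joined the two by a family, called GDWGM, whose member with weight $\mu\in[0,1]$ minimizes

$$F_\mu(x)=(1-\mu)E(x)+\mu\|\nabla f(x)\|^2$$

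on $V_k$. The family therefore contains every optimal compromise between function value and stationarity. However, each run delivers only one of them. A good weight depends on the problem, and the experiments in [17] find it by trying 21 values. This raises the question studied here: can the weight be changed during the run, or chosen after it, without losing optimality and without storing a basis of $V_k$?

We say that an affine space $U$ *$\varepsilon$-dominates* $V_k$ if for every $\bar x\in V_k$ there is $x\in U$ with

$$E(x)\le(1+\varepsilon)E(\bar x)\quad\text{and}\quad\|\nabla f(x)\|^2\le(1+\varepsilon)\|\nabla f(\bar x)\|^2 .$$

Allow $D\ge1$ additional iterations. Let $M(\kappa,D,\varepsilon)$ be the least $M$ such that, for every problem (1) with $L/m\le\kappa$, every $x_0$ and every $k$, some affine subspace of $V_{k+D}$ of dimension at most $M$ $\varepsilon$-dominates $V_k$. For $0\le\varepsilon\le1$ put

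$$\ell=\ln(\kappa/D^2),\qquad\tau=\min\{\ell,\ln(1/\varepsilon)\}. \tag{2}$$

Our main result (Theorems 2 and 4) is that, as $\ell\to\infty$ and uniformly in $D$ and $\varepsilon$,

$$M(\kappa,D,\varepsilon)=\frac{\tau(2\ell-\tau)}{4\pi^2}+O(\ell\ln\ell).\qquad\text{In particular,}\quad M(\kappa,1,0)\sim\frac{\ln^2\kappa}{4\pi^2}. \tag{3}$$

The upper bound is attained by members of the GDWGM family, chosen in advance from $m,L,D,\varepsilon$ and updated from a single CG run. The lower bound holds even if the subspace is chosen with full knowledge of $A$.

Three further results complete the picture. GDWGM itself tolerates relative changes of the weight only up to order $\kappa^{-1/2}$ (Theorem 1). Every fixed number of stored vectors loses a power of $\kappa/D^2$ in the worst case (Theorem 5). Finally, $O(\ln^2\kappa)$ members of the family suffice for a large class of error norms simultaneously, including the Euclidean norm (Theorem 3). For these other norms we prove that the required combination exists, and we do not claim that the run determines its coefficients.

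Short recurrences for one fixed norm are well understood [2, 7, 8]. Knyazev and Lashuk [12] showed that a variable preconditioner can slow CG down to steepest descent, but there the objective is fixed and convergence persists. Kuruzov, Dorofeev and Gasnikov [13] recently obtained memory lower bounds for subspace methods on nonquadratic functions.

The closest earlier work concerns compression by rational functions. It includes reduced bases for one-parameter problems [15], singular value bounds for Cauchy-like matrices [4], and the compressed Lanczos methods of Casulli and Robol [6] and of Casulli, Kressner and Shao [5]. Dimensions of order $\ln\kappa\,\ln(1/\varepsilon)$ for accuracy $\varepsilon$ are familiar from that literature, and our upper bounds use the same principle. To our knowledge, the loss-free domination of a Krylov space, the sharp formula (3) and the corresponding lower bounds on storage are new.

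Section 2 derives the method. Section 3 analyzes GDWGM with a variable weight. Section 4 proves the optimality properties of the new method, and Section 5 proves the lower bounds. Section 6 lists some open questions. Arithmetic is exact throughout, and implied constants are absolute unless stated otherwise.

## 2 Derivation of the method

Write $\|v\|_H^2=v^\top Hv$. For $\mu>0$ it is convenient to use the parameter $s=(1-\mu)/(2\mu)\in[0,\infty)$, for which

$$F_\mu=\mu G_s,\qquad G_s(x)=\|\nabla f(x)\|^2+2sE(x)=\|x-x^*\|^2_{A(A+sI)}.$$

Let $x_k(s)$ be the minimizer of $G_s$ on $V_k$, and let $\Phi_k(s)$ be the minimum. By [17, Corollary 1 and Remark 4], $x_k(s)$ is the $k$-th GDWGM iterate. We denote the CG iterate by $c_k$, and set $r_k=\nabla f(c_k)$ and $\rho_k=\|r_k\|^2$.

All members of the family can be updated from one CG run. On $V_k$, the function $G_s$ differs by a constant from

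$$Q_k(x)=\|\nabla f(x)\|^2+s\|x-c_k\|_A^2 .$$

Recall that $r_{k+1}\perp\mathcal K_{k+1}(A,g_0)$ and that $c_{k+1}-c_k$ is $A$-orthogonal to $\mathcal K_k(A,g_0)$. Also $\|c_{k+1}-c_k\|_A^2=\alpha_k\rho_k$, where $\alpha_k$ is the CG step-size. Hence, for $y\in V_k$ and $t\in\mathbb R$,

$$Q_{k+1}\big((1-t)c_{k+1}+ty\big)=(1-t)^2\rho_{k+1}+t^2\big(Q_k(y)+s\alpha_k\rho_k\big).$$

These points are dense in $V_{k+1}$ when $\rho_k>0$. Minimizing first in $y$ and then in $t$ gives the following algorithm, in which $Y_j$ is the minimum of $Q_k$ for $s=s_j$.

---

**Algorithm 1** Simultaneous weighted method.

**Require:** $A$, $b$, $x_0$, and distinct nodes $s_1,\dots,s_M\ge0$.

Set $c_0=x_0$, $r_0=g_0$, $p_0=-r_0$, $\rho_0=\|r_0\|^2$, $x_0(s_j)=x_0$, $Y_j=\rho_0$, $k=0$.

**while** $\rho_k>0$ **do**

1. $\alpha_k=\rho_k/(p_k^\top Ap_k)$, $\;c_{k+1}=c_k+\alpha_kp_k$, $\;r_{k+1}=r_k+\alpha_kAp_k$.
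2. $\rho_{k+1}=\|r_{k+1}\|^2$, $\;p_{k+1}=-r_{k+1}+(\rho_{k+1}/\rho_k)p_k$.
3. For each $j$, set $Z=Y_j+s_j\alpha_k\rho_k$, $\;t=\rho_{k+1}/(\rho_{k+1}+Z)$, $\;Y_j=tZ$, and $x_{k+1}(s_j)=(1-t)c_{k+1}+t\,x_k(s_j)$.
4. $k=k+1$.

**end while**

---

The algorithm stores $M+4$ vectors and uses only the matrix-vector product and the inner products of CG. At iteration $k$ it provides the affine space

$$U_k=c_k+\operatorname{span}\{x_k(s_j)-c_k:\ 1\le j\le M\}\subseteq V_k .$$

If $A$ has $p$ distinct eigenvalues, all stored iterates equal $x^*$ after at most $p$ iterations. We keep them equal to $x^*$ from then on.

**Remark 1** For $s=0$, Step 3 is classical minimal residual smoothing [11, 19]. Serving many parameters with one Krylov run is also the idea of multishift CG [9]. What remains to be decided is which nodes to store, and how many.

The following lemma connects weighted sums with domination.

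**Lemma 1** *Let $U$ be an affine space, let $H_1,\dots,H_r$ be symmetric positive definite, and let $\gamma\in\mathbb R^r$. Suppose that $\min_{x\in U}\sum_i\nu_i\|x-x^*\|^2_{H_i}\le\sum_i\nu_i\gamma_i$ for every $\nu\in\mathbb R^r_+$. Then some $x\in U$ satisfies $\|x-x^*\|^2_{H_i}\le\gamma_i$ for all $i$.*

*Proof* The set $\{(\|x-x^*\|_{H_i}^2)_i:x\in U\}+\mathbb R_+^r$ is convex, and it is closed by coercivity. If it did not contain $\gamma$, a linear functional would separate the two strictly. That functional has nonnegative coefficients, which contradicts the hypothesis. □

Thus $U$ $\varepsilon$-dominates $V_k$ if and only if $\min_UF_\mu\le(1+\varepsilon)\min_{V_k}F_\mu$ for every $\mu\in[0,1]$.

## 3 Convergence analysis of GDWGM with a variable weight

We first examine the obvious alternative to Algorithm 1, which is to run GDWGM with a weight $\mu_k$ at iteration $k$. With $x_{-1}=x_0$, this means

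$$z_k=\operatorname*{arg\,min}_{x\in x_k+\mathbb R\nabla f(x_k)}F_{\mu_k}(x),\qquad x_{k+1}=\operatorname*{arg\,min}_{x\in x_{k-1}+\mathbb R(z_k-x_{k-1})}F_{\mu_k}(x). \tag{4}$$

As in [17], let $W_\mu=(1-\mu)I+2\mu A$, so that $2F_\mu(x)=\|x-x^*\|^2_{AW_\mu}$. We measure the variation of the weights by

$$\chi=\sup_{j,k}\ \operatorname{cond}\big(W_{\mu_j}^{-1}W_{\mu_k}\big),$$

which equals $1$ for a constant weight.

**Theorem 1**

a. *If $\chi\le1+1/(2\sqrt\kappa)$, then (4) satisfies $F_{\mu_0}(x_{k+1})\le(1-1/(3\kappa))F_{\mu_0}(x_k)$ for all $k$.*

b. *There is a constant $C$ such that, for every sufficiently large $\kappa$ and $A=\operatorname{diag}(1,2,\kappa)$, some $x_0$ and some weights with $\chi\le1+C/\sqrt\kappa$ give $x_{k+2}=x_k\ne x^*$ for all $k\ge1$.*

*Proof* (a) Fix $k$ with $x_k\neq x^*$. Use the inner product $\langle\cdot,\cdot\rangle$ given by $AW_{\mu_k}$, scaled so that $x_k-x^*$ has norm one. In terms of the error $e$, a positive multiple of $F_{\mu_0}$ equals $q(e)=\langle e,(I+Z)e\rangle$, where $Z$ is self-adjoint with norm at most $(\chi-1)/(\chi+1)\le\delta:=1/(4\sqrt\kappa)$.

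Each of the moves $x_k\to z_k\to x_{k+1}$ is an exact line search. It takes an error $e$ of norm at most one to an error $e'\perp e-e'$. If $t$ is the norm of $e-e'$, then

$$q(e')-q(e)=-t^2+\langle Z(e'-e),e'+e\rangle\le-t^2+2\delta t .$$

For the first move, the Kantorovich inequality, applied as in [17, Theorem 1], gives $t^2\ge4\kappa/(\kappa+1)^2\ge1/\kappa$. So $q$ decreases by at least $1/(2\kappa)$. The second move increases $q$ by at most $\delta^2=1/(16\kappa)$. Since $q(x_k-x^*)\le5/4$, the relative decrease is at least $7/(20\kappa)$.

(b) We work with gradients $g_k=\nabla f(x_k)$ and with parameters $s\in[1/2,2]$. The function $G_s$ is the squared norm of the gradient in the inner product

$$[g,g']_s=\sum_i(1+s/\lambda_i)\,g^{(i)}g'^{(i)},\qquad(\lambda_1,\lambda_2,\lambda_3)=(1,2,\kappa).$$

The first search in (4) maps $g$ to

$$r(g,s)=(I-\alpha A)g,\qquad\alpha=\frac{g^\top(A+sI)g}{g^\top A(A+sI)g}.$$

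Let $\bar g$ consist of the first two components of $g$. Call $g$ *balanced* if $\|\bar g\|\asymp1$ and $|g^{(3)}|\asymp\kappa^{-1/2}$. For such $g$ the formula gives $\alpha\asymp1/\kappa$ and $\kappa\alpha-1\asymp1$. Hence $r(g,s)$ is balanced, and its first two components are $\bar g+O(1/\kappa)$. The third components of balanced vectors contribute $O(1/\kappa)$ to $[\cdot,\cdot]_s$.

Let $h(t)=(1-t,1-2t)$ and $t(s)=(3+2s)/(5+3s)$. In the first two coordinates,

$$[h(t),(1,2)]_s=(5+3s)(t(s)-t),\qquad t'(s)=(5+3s)^{-2}. \tag{5}$$

Put $\delta=K/\sqrt\kappa$, where $K$ will be a large constant and $\kappa$ is large enough that $\delta\le1/2$. The implied constants below do not depend on $K$.

Take $g_0=(1,1,\kappa^{-3/2})$ and use $s=1$ at iteration $0$. Then $\alpha=t(1)+O(1/\kappa)$ and $x_1=z_0$. So $g_1$ is balanced and $\bar g_1=h(t(1))+O(1/\kappa)$.

Use $s=1+\delta$ at iteration $1$. By (5), $g_2=g_0+\beta\,(r(g_1,s)-g_0)$ with $\beta=t(1+\delta)/t(1)+O(1/\kappa)$. So $g_2$ is balanced and $\bar g_2=h(t(1+\delta))+O(1/\kappa)$.

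Let $d=t(1+\delta)-t(1)\asymp\delta$. Using (5) again,

$$\begin{aligned}
[g_1,r(g_2,s)-g_1]_s&=-d\,(5+3s)\big(t(s)-t(1)\big)+O(1/\kappa),\\
[g_2,r(g_1,s)-g_2]_s&=d\,(5+3s)\big(t(s)-t(1+\delta)\big)+O(1/\kappa).
\end{aligned}$$

Since $\delta^2=K^2/\kappa$, for large $K$ the first expression changes sign on $[1-\delta,1+\delta]$ and the second changes sign on $[1,1+2\delta]$. Let $s'$ and $s''$ be corresponding zeros.

The first equation says that iteration $2$, run with $s'$, returns $x_3=x_1$. The second says that iteration $3$, run with $s''$, returns $x_4=x_2$. Alternating $s'$ and $s''$ repeats this forever. Finally, $\chi\le(2+2\delta)/(2-\delta)\le1+2\delta$. □

## 4 Optimality properties

We now return to Algorithm 1. Its nodes are chosen with the help of the function

$$\varphi(u)=\ln\coth\frac{|u|}2=2\sum_{j\ \mathrm{odd}}\frac{e^{-j|u|}}j,\qquad\Big|\frac{z-z'}{z+z'}\Big|=e^{-\varphi(\ln(z/z'))}\quad(z,z'>0).$$

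It is even, decreases in $|u|$, and has integral $\pi^2/2$ over $\mathbb R$. Moreover, $\varphi(u)=\ln(1/|u|)+O(1)$ for $|u|\le1$, and $\varphi(u)=O(e^{-|u|})$ for $|u|\ge1$.

### 4.1 Function value and gradient norm

The plan is to pay for the error of interpolating between nodes with the decrease gained in the last $D$ iterations. Dividing $A$, $b$ and $s$ by a common constant changes none of the iterates. In this subsection we therefore normalize so that

$$L=D^2,\qquad m=e^{-\ell}\le1 .$$

**Lemma 2** *Let $k\ge D$.*

a. *If $s\ge1$, then $G_s(x_k(1))\le\Phi_{k-D}(s)$.*

b. *If $0\le s\le1$, then $\Phi_{k-D}(s)-\Phi_k(s)\ge\frac{m+s}8\|\nabla f(x_k(s))\|^2$.*

*Proof* We use a Chebyshev polynomial of the fourth kind, as is done for multigrid smoothers [14]. With $N=2D+1$, define the polynomial $P$ of degree $D$ by $P(D^2\sin^2\phi)=\sin N\phi/(N\sin\phi)$. Then $P(0)=1$. Fejér's identity and the inequality $\sin^2j\phi+\sin^2(N-j)\phi\ge\frac12\sin^2N\phi$ give

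$$1-P^2=\frac4{N^2}\sum_{j=1}^{N-1}(N-j)\sin^2j\phi\ge\frac{2\sin^2N\phi}{N^2}\sum_{j=1}^Dj=D(D+1)P^2\sin^2\phi .$$

Hence $(1+\lambda)P(\lambda)^2\le1$ on $[0,L]$. For $x\in V_{k-D}$, the point $x'=x^*+P(A)(x-x^*)$ lies in $V_k$.

(a) Taking $x=c_{k-D}$ gives $\Phi_k(1)\le G_1(x')\le2E(c_{k-D})$. Therefore

$$G_s(x_k(1))\le s\Phi_k(1)\le2sE(c_{k-D})\le\Phi_{k-D}(s).$$

(b) Take $x=x_{k-D}(s)$. Put $\Gamma=\Phi_{k-D}(s)-\Phi_k(s)$ and $\sigma=(m+s)/(m+1)\le1$. On $[m,L]$,

$$(\lambda+s)(1-P(\lambda)^2)\ge\lambda\,\frac{\lambda+s}{\lambda+1}\ge\sigma\lambda,$$

so $\Gamma\ge G_s(x)-G_s(x')\ge\sigma\|\nabla f(x)\|^2$. By Pythagoras' theorem we also have

$$\Gamma=\|x-x_k(s)\|^2_{A(A+sI)}\ge\|\nabla f(x)-\nabla f(x_k(s))\|^2 .$$

Thus $\|\nabla f(x_k(s))\|\le2\sqrt{\Gamma/\sigma}$, and $\sigma\ge(m+s)/2$. □

The guaranteed gain shrinks with $s$, so the nodes must become denser for small $s$. Such tapered distributions go back to Newman [16] and Ganelius [10]. We prove the version that we need.

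**Lemma 3** *Let $0\le\varepsilon\le1$ and let $\ell$ be sufficiently large. There are $N\le\tau(2\ell-\tau)/(4\pi^2)+O(\ell\ln\ell)$ distinct points $z_j\ge m/2$, avoiding any prescribed finite set, such that $B(z)=\prod_j(z-z_j)/(z+z_j)$ satisfies*

$$|B(z)|\le\tfrac13(z+\varepsilon)^{1/4}\qquad\text{for all }z\ge m/2 .$$

*Proof* Define

$$\omega(u)=\min\{\max\{u,0\},\tau\},\qquad\varrho(u)=\frac{\omega(u)+16\ln\ell}{2\pi^2},\qquad I=[-5-\ln\ell,\ \ell+1+\ln\ell].$$

Divide $I$ into $\lceil\int_I\varrho\rceil$ intervals of $\varrho$-mass at most one. Let $u_j$ be their endpoints and put $z_j=e^{-u_j}$. The number of points is as claimed, because $\int_0^\ell\omega=\tau(2\ell-\tau)/2$.

Let $z=e^{-u}\in[m/2,81]$ be different from all $z_j$. Then $u\in[-5,\ell+1]$. On each interval that does not contain $u$, the function $\varphi(u-\cdot)$ is largest at the endpoint nearest to $u$, and these endpoints are distinct. Since $\varrho\le\ell$, the interval that contains $u$ contributes at most

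$$\varphi(1/\ell)+2\ell\int_0^{1/\ell}\varphi=3\ln\ell+O(1)$$

to $\int_I\varphi(u-v)\varrho(v)\,dv$. Since $\varrho$ is $1$-Lipschitz and $u$ is at distance at least $\ln\ell$ from the ends of $I$, the whole integral is at least $\frac{\pi^2}2\varrho(u)-O(1)$. Consequently

$$\sum_j\varphi(u-u_j)\ge\tfrac14\omega(u)+\ln\ell-O(1)\ge\tfrac14\omega(u)+2 .$$

Now $e^{-\omega(u)}\le\max\{z,m,\varepsilon\}\le2(z+\varepsilon)$, so the required inequality holds strictly on $[m/2,81]$.

Replacing each $z_j<m/2$ by $m/2$ does not increase $|B|$ on that interval. A small perturbation then makes the points distinct and moves them off the prescribed set. For $z\ge81$ the inequality follows from $|B|\le1$. □

**Theorem 2** *Let $D\ge1$ and $0\le\varepsilon\le1$, and let $\ell$ in (2) be sufficiently large. There are*

$$M\le\frac{\tau(2\ell-\tau)}{4\pi^2}+O(\ell\ln\ell)$$

*nodes $s_j$ and coefficients $a_j(\mu)$, which apart from $\mu$ depend only on $m,L,D,\varepsilon$, with the following property. For every problem (1), every $x_0$, every $k\ge D$ and every $\mu\in[0,1]$, the point*

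$$\hat x_k(\mu)=c_k+\sum_{j=1}^Ma_j(\mu)\big(x_k(s_j)-c_k\big)$$

*satisfies $F_\mu(\hat x_k(\mu))\le(1+\varepsilon)\min_{V_{k-D}}F_\mu$. In particular, $U_k$ $\varepsilon$-dominates $V_{k-D}$.*

*Proof* The nodes are:

- the number $1$;
- the grid $0,m,2m,4m,\dots$, up to its first term that is at least $1$;
- the numbers $z_j-m/2$ from Lemma 3, chosen to differ from the preceding ones.

The first two groups contain $O(\ell)$ nodes. For $\mu=0$ we return $c_k$. For $s\ge1$ we return $x_k(1)$ and apply Lemma 2(a). If $s<1$ is a node, we return $x_k(s)$. It remains to treat $s\in(0,1)$ that is not a node.

Let $t<s<t'$ be the neighboring points of the grid, and define

$$R(\theta)=\frac{(t-s)(t'-s)}{(\theta+t)(\theta+t')}\,B(\theta-m/2)\,B(s+m/2).$$

Since $B(z)B(-z)=1$, we have $R(-s)=1$. The poles of $R$ are simple and lie among the points $-s_j$, and $R(\infty)=0$. We can therefore define the coefficients $a_j=a_j(\mu)$ by

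$$\frac{1-R(\theta)}{\theta+s}=\sum_j\frac{a_j}{\theta+s_j}. \tag{6}$$

For $\theta\ge m$ we have $s-t\le s$, $\;\theta+t\ge(\theta+s)/2$, $\;t'-s\le m+s$ and $\theta+t'\ge\theta+s$. Moreover,

$$\frac{m+s}{\theta+s}\le\Big(\frac{m+s+\varepsilon}{\theta+s+\varepsilon}\Big)^{1/4}.$$

Together with Lemma 3, these inequalities give

$$|R(\theta)|\le\frac{2s}{\theta+s}\cdot\frac{m+s}{\theta+s}\cdot\frac{(\theta+s+\varepsilon)^{1/4}(m+s+\varepsilon)^{1/4}}9\le\frac s{\theta+s}\sqrt{\frac{m+s+\varepsilon}8}. \tag{7}$$

Choose a basis of $\mathcal K_k(A,g_0)$ that is $A$-orthonormal and $A^2$-orthogonal. Let $\xi$ be the coordinates of $x-c_k$, and let $d$ be those of $x_k(0)-c_k$. There are $\theta_i\in[m,L]$ such that, on $V_k$,

$$2E(x)=2E(c_k)+\sum_i\xi_i^2,\qquad\|\nabla f(x)\|^2=\Phi_k(0)+\sum_i\theta_i(\xi_i-d_i)^2 .$$

Thus $x_k(s)$ has coordinates $d_i\theta_i/(\theta_i+s)$. By (6), the coordinates of $\hat x_k(\mu)$ are these numbers multiplied by $1-R(\theta_i)$. Using (7),

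$$\begin{aligned}
G_s(\hat x_k(\mu))-\Phi_k(s)&=\sum_i\frac{d_i^2\theta_i^2}{\theta_i+s}R(\theta_i)^2\\
&\le\frac{m+s+\varepsilon}8\sum_i\frac{d_i^2\theta_is^2}{(\theta_i+s)^2}\le\frac{m+s+\varepsilon}8\|\nabla f(x_k(s))\|^2 .
\end{aligned}$$

By Lemma 2(b) and $\|\nabla f(x_k(s))\|^2\le\Phi_{k-D}(s)$, the last expression is at most $(1+\varepsilon)\Phi_{k-D}(s)-\Phi_k(s)$. This proves the first assertion, and Lemma 1 gives the second. □

Taking $D=1$ and $\varepsilon=0$ answers the question of the introduction.

**Corollary 1** *Given $m$ and $L$, Algorithm 1 can be run with $(1+o(1))\ln^2\kappa/(4\pi^2)$ nodes, as $\kappa\to\infty$, so that every sequence of weights $\mu_k\in[0,1]$ satisfies*

$$F_{\mu_k}(\hat x_k(\mu_k))\le\min_{V_{k-1}}F_{\mu_k}\qquad(k\ge1).$$

*Each $\mu_k$ may be chosen after iteration $k$. If $A$ has $p$ distinct eigenvalues, then $\hat x_p(\mu_p)=x^*$.*

### 4.2 Simultaneous optimality in other error norms

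Fix $a\ge1$. Let $\mathcal W_a$ be the convex cone of functions $w$ that are analytic with positive real part in the sector $|\arg z|<\pi/(2a)$ and real on $(0,\infty)$. It contains $\lambda^\alpha$ for $|\alpha|\le a$. It also contains $r\lambda/(\lambda+r)$ for every $r>0$. For this last function, $\frac12\|x-x^*\|^2_{w(A)}$ is the optimality gap of the Moreau envelope $e_rf$ discussed in [17, Remark 2]. So $\mathcal W_2$ covers the distance to the solution, every $F_\mu$ and every Moreau envelope.

**Theorem 3** *For each $a\ge1$ there is $C_a$ such that, for $\kappa\ge2$, some set of at most $C_a\ln^2\kappa$ nodes, depending only on $m,L,a$, has the following property. For every problem (1), every $x_0$, every $k\ge1$ and every $\bar x\in V_{k-1}$, there is a single point $x\in U_k$ with*

$$\|x-x^*\|_{w(A)}\le\|\bar x-x^*\|_{w(A)}\qquad\text{for all }w\in\mathcal W_a .$$

*Proof* In this proof constants may depend on $a$. Normalize so that $m=1$ and $L=\kappa$. By enlarging $L$ we may assume that $\kappa$ is large. We may also assume $c_k\ne x^*$.

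It suffices to find a suitable $x$ for each $w$ separately. Indeed, Lemma 1 then treats any finite subset of the cone $\mathcal W_a$, and the finite intersection property of the compact sublevel sets treats the whole cone. So fix $w$ with $w(1)=1$. Let $x_w$ minimize $\|x-x^*\|_{w(A)}$ on $V_k$, and put $e_w=x_w-x^*$. A gradient step of length $1/\kappa$ from $\bar x$ shows that

$$\|e_w\|_{w(A)}\le(1-1/\kappa)\|\bar x-x^*\|_{w(A)}. \tag{8}$$

*A formula for $x_w$.* Write the Lanczos relation as $AQ=QT+\beta q\,\mathbf e_k^\top$. Here the columns of $Q$ are an orthonormal basis of $\mathcal K_k(A,g_0)$, the unit vector $q$ is parallel to $r_k$, and $0<\beta\le\kappa$. The spectrum of $T$ lies in $[1,\kappa]$.

Let $w[z,\lambda]$ denote the divided difference of $w$. If $Av=\lambda v$, then $(\lambda I-T)Q^\top v=\beta(q^\top v)\mathbf e_k$. Multiplying by $w[T,\lambda]$ and summing over eigenvectors gives, for every $v$,

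$$Q^\top w(A)v=w(T)Q^\top v+\phi_v(T)\mathbf e_k,\qquad\phi_v(z)=\beta\,q^\top w[z,A]v .$$

This is a form of the low-rank update formula for matrix functions; compare [3].

We have $Q^\top w(A)e_w=0$ and $Q^\top A(c_k-x^*)=0$. Also $q^\top(x-x^*)$ is constant on $V_k$. Applying the formula to both equations and subtracting yields

$$x_w-c_k=-QT^{-1}\psi_w(T)\mathbf e_k,\qquad\psi_w(z)=\beta\Big(\frac{z\,q^\top w[z,A]e_w}{w(z)}-q^\top e_w\Big). \tag{9}$$

The same computation for the function $\lambda(\lambda+s)$ gives

$$x_k(s)-c_k=-\beta\,\big(q^\top\nabla f(x_k(s))\big)\,QT^{-1}(T+sI)^{-1}\mathbf e_k. \tag{10}$$

The scalar factor in (10) is nonzero, since otherwise $x_k(s)=c_k$ and $q^\top r_k=0$. As $\|T^{-1}\|\le1$, it follows that

$$\operatorname{dist}(x_w,U_k)\le\inf_{a_1,\dots,a_M}\ \max_{1\le\theta\le\kappa}\Big|\psi_w(\theta)-\sum_j\frac{a_j}{\theta+s_j}\Big|. \tag{11}$$

*A bound for $\psi_w$.* The map $\zeta\mapsto w(\zeta^{1/a})$ sends the right half-plane into itself and fixes $1$. By the Schwarz lemma, $|w(z)|^{\pm1}\le|\zeta+1|^2/\operatorname{Re}\zeta$ with $\zeta=z^a$. Hence

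$$|w(z)|^{\pm1}\le8\max\{|z|^a,|z|^{-a}\}\qquad\text{for }|\arg z|\le\pi/(3a). \tag{12}$$

Let $\gamma=\pi/(4a)$ and $\Omega=\{z:\kappa^{-2}\le|z|\le\kappa^3,\ |\arg z|\le\gamma\}$. By (12) and Cauchy's estimate, $|w'|\le\kappa^{O(1)}$ on every segment that joins a point of $\Omega$ to $[1,\kappa]$. Therefore $\psi_w$ is analytic near $\Omega$, and $|\psi_w|\le\kappa^{O(1)}\|e_w\|$ on $\Omega$.

*Rational approximation.* Let $\varrho\ge\ln\kappa$. Take as nodes all numbers $e^{j/\varrho}$, $j\in\mathbb Z$, that lie in $[\kappa^{-1},\kappa^2]$, and put $B(z)=\prod_j(z-s_j)/(z+s_j)$. Comparing the sum with an integral gives, as $\kappa\to\infty$,

$$-\ln|B(\theta)|\ge2\varrho\int_{1/\varrho}^{\ln\kappa}\varphi=\varrho\,(\pi^2/2-o(1))\qquad(1\le\theta\le\kappa).$$

If $|\arg z|=\gamma$ and $u=\ln(|z|/s_j)$, then

$$-\ln\Big|\frac{z-s_j}{z+s_j}\Big|=\operatorname{artanh}\frac{\cos\gamma}{\cosh u}\le\varphi(u)\cos\gamma,$$

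because $\varphi(u)=\operatorname{artanh}(1/\cosh u)$ and $\operatorname{artanh}$ is convex on $[0,1)$. The middle expression is bounded and unimodal in $u$. So $-\ln|B(z)|\le\varrho\,\frac{\pi^2}2\cos\gamma+O(1)$ on the two straight sides of $\Omega$. On the two arcs, $-\ln|B(z)|\le\varphi(\ln\kappa)+\varrho\int_{\ln\kappa}^\infty\varphi=o(\varrho)$. For large $\kappa$ we conclude that

$$|B(\theta)/B(z)|\le e^{-\varrho(1-\cos\gamma)}\qquad(1\le\theta\le\kappa,\ z\in\partial\Omega).$$

In Cauchy's formula for $\psi_w(\theta)$ on $\partial\Omega$, split the kernel as

$$\frac1{z-\theta}=\frac{1-B(\theta)/B(z)}{z-\theta}+\frac{B(\theta)}{B(z)(z-\theta)}.$$

As a function of $\theta$, the first term is a linear combination of the functions $1/(\theta+s_j)$. Taking real parts of the resulting coefficients, we bound (11) by $\kappa^{O(1)}e^{-\varrho(1-\cos\gamma)}\|e_w\|$.

Now let $\varrho$ be a sufficiently large multiple of $\ln\kappa$. By (12), some $x\in U_k$ then satisfies $\|x-x_w\|_{w(A)}\le\kappa^{-1}\|e_w\|_{w(A)}$. With (8), this gives the required inequality. The number of nodes is at most $3\varrho\ln\kappa+1$. □

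**Remark 2** The additional iteration cannot be dropped. Before termination, $\mathbf e_k$ is a cyclic vector of $T$. So (10) shows that $c_k$ and any $k$ other members of the family affinely span $V_k$. Each of them is the unique minimizer of its merit function, and hence no proper affine subspace of $V_k$ $0$-dominates $V_k$. A single additional iteration lowers the required dimension from $k$ to a number that is independent of $k$ and $n$.

## 5 Lower bounds on the storage

We construct problems on which the minimizers $x_N(s)$ are far from any low-dimensional space, while the next $D$ iterations gain very little.

**Lemma 4** *Let $D\ge1$, $\;1\ge\theta_1>\dots>\theta_N>0$ and $\nu_1,\dots,\nu_N\ge1$, with $\sum_i\nu_i\theta_i\le1$. There are a problem (1) with $\operatorname{cond}(A)\le42D^2\theta_N^{-1}\sum_i\nu_i$, a starting point, and linear functionals $y_1,\dots,y_N$ with the following properties for all $s\ge0$. First,*

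$$\Phi:=\Phi_N(s)=\theta_N+\sum_i\frac{\nu_i\theta_is}{\theta_i+s}+\frac{D+1}Ds. \tag{13}$$

*Second, if $\varepsilon\ge0$, $x\in V_{N+D}$ and $G_s(x)\le(1+\varepsilon)\Phi$, then*

$$\Big|y_i(x)-\frac{\theta_i}{\theta_i+s}\Big|\le\sqrt{\Phi(\Phi+\varepsilon)}\,\Big(\frac1{\sqrt{\nu_i(\theta_i+s)}}+2\Big)\qquad(1\le i\le N). \tag{14}$$

*Proof* On the space of vectors $(y,v)=(y_1,\dots,y_N,v_0,\dots,v_D)$, consider the quadratic forms

$$\mathcal M=\sum_i\nu_iy_i^2+\frac1D\sum_{j=0}^Dv_j^2,\qquad\mathcal S=\sum_i\nu_i\theta_i(y_i-v_0)^2+\theta_Nv_0^2+t^2,$$

where $t\ge0$ is given by $t^2=D\sum_{j=1}^D(v_j-v_{j-1})^2$. By the Cauchy–Schwarz inequality, $|v_j-v_l|\le t$ for all $j,l$.

Use $\mathcal M$ as the squared Euclidean norm, and let $A$ be the self-adjoint operator that represents $\mathcal S$. The inequality $(\xi\pm\eta)^2\le2\xi^2+2\eta^2$ gives

$$\mathcal S\le2\sum_i\nu_iy_i^2+3v_0^2+4D\sum_jv_j^2\le7D^2\mathcal M,\qquad\mathcal M\le\frac{2\sum_i\nu_i+4}{\theta_N}\,\mathcal S .$$

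This proves the bound on $\operatorname{cond}(A)$.

Take $b=0$, and describe a point $x$ by the coordinates $(y,v)$ of $A^{1/2}x$. Then $G_s=\mathcal S+s\mathcal M$. Define the nonzero numbers

$$\eta_i=\frac{\theta_N}{\nu_i}\prod_{l\ne i}\frac{\theta_l}{\theta_l-\theta_i}.$$

Lagrange interpolation at zero shows that $\sum_i\nu_i\eta_i=\theta_N$ and that $\sum_i\nu_i\theta_i^j\eta_i=0$ for $1\le j<N$. Let $x_0$ have coordinates $y_i=1+\eta_i/\theta_i$ and $v_j=1$. Then $A^{1/2}g_0=A(A^{1/2}x_0)=(\eta,0)$.

The vector $A(y,0)$ has $y$-components $\theta_iy_i$ and $v_0$-component $-D\sum_i\nu_i\theta_iy_i$, and its other components vanish. Hence $A^j(\eta,0)=((\theta_i^j\eta_i)_i,0)$ for $0\le j<N$. These $N$ vectors span the subspace $\{v=0\}$. Each further multiplication by $A$ reaches at most one new coordinate $v_j$. Therefore

$$V_N=\{v_0=\dots=v_D=1\},\qquad V_{N+D}\subseteq\{v_D=1\}.$$

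Completing squares gives

$$G_s=X+t^2+\Big(\theta_N+\sum_i\frac{\nu_i\theta_is}{\theta_i+s}\Big)v_0^2+\frac sD\sum_jv_j^2,\qquad X=\sum_i\nu_i(\theta_i+s)\Big(y_i-\frac{\theta_iv_0}{\theta_i+s}\Big)^2,$$

which proves (13). If $v_D=1$, then $v_j^2\ge2v_j-1\ge1-2t$, and so $G_s\ge X+t^2+(1-2t)\Phi$. The hypothesis $G_s\le(1+\varepsilon)\Phi$ now yields

$$X+(t-\Phi)^2\le\Phi(\Phi+\varepsilon).$$

Thus $X\le\Phi(\Phi+\varepsilon)$ and $|v_0-1|\le t\le2\sqrt{\Phi(\Phi+\varepsilon)}$, and (14) follows. □

**Theorem 4** *For $D\ge1$, $0\le\varepsilon\le1$ and sufficiently large $\ell$,*

$$M(\kappa,D,\varepsilon)\ge\frac{\tau(2\ell-\tau)}{4\pi^2}-O(\ell\ln\ell).$$

*Together with Theorem 2, this proves (3).*

*Proof* Put $\tau'=\tau-16\ln\ell$. We may assume that $\tau'\ge1$, since otherwise the claim is trivial. Let $\omega(u)=\min\{u,\tau'\}$ for $u\ge0$, and define $u_j$ by $\int_0^{u_j}\omega=2\pi^2j$. Let $N$ be the largest index with $u_N\le\ell-20\ln\ell$. Then

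$$N=\frac{\tau(2\ell-\tau)}{4\pi^2}-O(\ell\ln\ell),\qquad N\le\ell^2 .$$

Apply Lemma 4 with $\nu_i=1$ and $\theta_i=\ell^{-16}e^{-u_i}$. We have $\sum_i\theta_i\le1$ and $\theta_N\ge\ell^4e^{-\ell}$, so $\operatorname{cond}(A)\le\kappa$.

Let $U\subseteq V_{N+D}$ have dimension $M$ and $\varepsilon$-dominate $V_N$. For each $j$, choose $x^j\in U$ with $G_{\theta_j}(x^j)\le(1+\varepsilon)\Phi_N(\theta_j)$. The $N\times N$ matrix $(y_i(x^j))$ has rank at most $M+1$. Write it as $C+\mathcal E$, where $C_{ij}=\theta_i/(\theta_i+\theta_j)$. By (13), $\Phi_N(\theta_j)\le4N\theta_j$. So (14) gives

$$|\mathcal E_{ij}|\le12N\sqrt{\theta_j+\varepsilon}\le17N\ell^{-8}e^{-\omega(u_j)/2}. \tag{15}$$

We show that $C+\mathcal E$ has nearly full rank.

Cauchy's inversion formula reads

$$(C^{-1})_{ji}=\frac{4\theta_j}{(\theta_i+\theta_j)B_iB_j},\qquad B_i=\prod_{l\ne i}\frac{\theta_i-\theta_l}{\theta_i+\theta_l}.$$

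To estimate $B_i$, compare the term $\varphi(u_i-u_l)$ with the integral over the interval between $u_l$ and its neighbor in the direction of $u_i$. Since $\omega$ is $1$-Lipschitz,

$$-\ln|B_i|=\sum_{l\ne i}\varphi(u_i-u_l)\le\frac1{2\pi^2}\int_0^\infty\varphi(u_i-u)\,\omega(u)\,du\le\frac{\omega(u_i)}4+O(1).$$

Hence

$$|(C^{-1})_{ji}|=O\big(e^{(\omega(u_i)+\omega(u_j))/4}\big). \tag{16}$$

The bound (15) decays only in the column index. We therefore rebalance (16) by a diagonal similarity that changes $C$ by a matrix of low rank. Let $J=\lceil\tau'/4\rceil$ and

$$h(\theta)=\prod_{l=0}^{J-1}\frac{z^2+e^{-8l}}{z^2+e^{-8l-1}},\qquad z=\ell^{16}\theta .$$

The logarithm of the $l$-th factor is $\int_{8l}^{8l+1}(1+z^2e^t)^{-1}dt$. The integrand is decreasing and bounded by one, so

$$\ln h(\theta_i)=\frac18\int_0^{8J}\frac{dt}{1+e^{t-2u_i}}+O(1)=\frac{\omega(u_i)}4+O(1).$$

Put $\widetilde C_{ij}=C_{ij}h(\theta_i)/h(\theta_j)$. Then (16) becomes $|(\widetilde C^{-1})_{ji}|=O(e^{\omega(u_j)/2})$. By (15),

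$$\|\mathcal E\widetilde C^{-1}\|=O(N^3\ell^{-8})=O(\ell^{-2}),$$

so $\widetilde C+\mathcal E$ is nonsingular for large $\ell$.

Finally, $h$ is even, and therefore

$$(\widetilde C-C)_{ij}=\frac{\theta_i}{h(\theta_j)}\cdot\frac{h(\theta_i)-h(-\theta_j)}{\theta_i-(-\theta_j)}.$$

In the partial fraction expansion of $h$, each of the $2J$ simple poles contributes a matrix of rank one to this expression. Hence $N\le M+1+2J$, and $J=O(\ell)$. □

**Remark 3** Theorem 4 applies to every method that starts from $g_0$ and generates vectors by products with $A$ and by linear combinations, however the scalar coefficients are obtained. Suppose that such a method makes at most $k+D-1$ products in total, so that all its vectors lie in $\mathcal K_{k+D}(A,g_0)$. Suppose also that it holds $M$ vectors when the weight is announced, and that it makes at most $d$ of its products afterwards. Its possible answers then lie in one affine subspace of $V_{k+D}$ of dimension at most $(d+1)M$. To match the optimum on $V_k$ for every weight, it therefore needs, in the worst case,

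$$(d+1)M\ge(1-o(1))\frac{\ln^2(\kappa/D^2)}{4\pi^2}.$$

Replacing $D$ by $D+1$ changes $\ell$ by $O(1)$, so Algorithm 1 attains this bound with $d=0$.

When $\varepsilon$ is fixed, the error term in (3) exceeds the main term. The last theorem shows that even then no fixed amount of storage suffices.

**Theorem 5** *There is $c>0$ such that, for all $\varepsilon\ge0$, $D\ge1$ and $M\ge0$, the inequality $M(\kappa,D,\varepsilon)\le M$ implies*

$$1+\varepsilon\ge\frac c{(M+2)^2}\Big(\frac\kappa{D^2}\Big)^{1/(3M+6)}.$$

*Proof* Let $N=M+2$ and $\Lambda=(\kappa/(84D^2))^{1/(3N)}$. We may assume that $\Lambda\ge2$, since otherwise the claim holds for small $c$. Apply Lemma 4 with $\theta_i=\Lambda^{-2i}$ and $\nu_i=\Lambda^i$. Its hypotheses hold, and $\operatorname{cond}(A)\le\kappa$.

For $s=\Lambda^{-2j-1}$ with $1\le j\le N$, formula (13) gives $\Phi_N(s)\le7\Lambda^{-j-1}$. We also have $\nu_i(\theta_i+s)\ge\Lambda^{-j}$ for all $i$. By (14), an $\varepsilon$-dominating space contains points $x^j$ with

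$$y_i(x^j)=\mathbf 1_{\{i\le j\}}+O\big(\sqrt{(1+\varepsilon)/\Lambda}\big).$$

If that space has dimension at most $M$, then the matrix $(y_i(x^j))$ is singular. On the other hand, the inverse of the triangular matrix $(\mathbf 1_{\{i\le j\}})$ has norm at most $2$. So $N\sqrt{(1+\varepsilon)/\Lambda}$ is bounded below by a positive constant. □

## 6 Concluding remarks and perspectives

For a weight fixed in advance, a few vectors are enough to obtain the best compromise between function value and stationarity on a Krylov space. When the weight is left open and one extra iteration is allowed, the worst-case number of stored Krylov vectors is $(1+o(1))\ln^2\kappa/(4\pi^2)$. Members of the family of Oviedo, Andreani and Raydan attain this number. A constant multiple of it serves all the norms of Theorem 3 at once.

Three questions remain open. We have not determined the best constant $C_a$ in Theorem 3, although Theorem 4 shows that the order $\ln^2\kappa$ is necessary for $a\ge2$. Formula (3) is asymptotically sharp only when $\tau/\ln\ell\to\infty$, and the leading term for a fixed tolerance is not settled here. Finally, we have not studied rounding errors. The partial fraction coefficients in (6) may be large, so a practical implementation may need a better conditioned basis of $U_k$.
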